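# The Exact Large-Library Memory-Load Region of Linear Hierarchical Coded Caching with One Mirror Site or with Local Mirror Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hierarchical caching system, a server broadcasts to $K_1$ cache-aided mirror sites, and each mirror site broadcasts to $K_2$ cache-aided users. For a general number of users, the tradeoff between the loads of the two layers has been known only up to multiplicative and additive gaps. We study linear schemes, with arbitrary linear coding across files in the caches, in the limit of many files. For one mirror site we determine the memory-load region exactly, for every $K_2$. For several mirror sites we determine it when the mirror sites are local, as they are if they broadcast only packets of what their own users request. Locality is not needed when the mirror memory ratio is at least $1-1/K_1$, when the first-layer load is at most $1/(K_1K_2)$, or when the second layer operates at a corner point of the Maddah-Ali–Niesen tradeoff. These results hold for single file retrieval and for linear function retrieval, with or without content security and demand privacy. The local region is achieved by memory sharing among hierarchical placement delivery arrays built from three ordinary arrays. The converse holds for every library size and uses polynomials whose values lie in the kernels of the caches. Nonlinear schemes are not covered.

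## I. Introduction

Coded caching lowers peak traffic by filling caches in advance, so that one broadcast symbol can later serve several users. In the model of Maddah-Ali and Niesen (MN) [1], a server with $N$ files broadcasts to $K$ users, each of which caches $M$ files. When $t=KM/N$ is an integer, the MN scheme has load

$$r_K(t)=\frac{K-t}{t+1}.$$

Memory sharing achieves the piecewise linear interpolation $\bar r_K$ of these values. For $N\ge K$ this is optimal under uncoded placement [2]. With coded placement and large $N$, it is optimal within a factor of 2, and exactly optimal for $K\le5$ [3]. Placement delivery arrays (PDAs) [4] describe this scheme and many others by a single array.

Karamchandani et al. [5] introduced the hierarchical system, with $K_1$ mirror sites of memory $M_1$ and $K_2$ users of memory $M_2$ behind each mirror site. Its two layers carry loads $R_1$ and $R_2$. They characterized the achievable pairs up to a multiplicative and an additive constant, and these constants were improved in [6]. At that accuracy the two loads can be minimized together. They conjectured that this fails exactly, using the example $K_1=1$, $M_1=M_2=N/2$ [5, Example 2]. One mirror site with two users was studied in [7], and coded placements were proposed in [8].

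Kong, Wu and Cheng [9] defined hierarchical placement delivery arrays (HPDAs) and gave two constructions. Their grouping construction has the optimal $R_1$ under uncoded placement at particular memory pairs. Their hybrid construction nests one PDA inside another. With MN arrays it recovers the scheme of [10], for which

$$\Big(\frac{M_1}{N},\frac{M_2}{N},R_1,R_2\Big)=\Big(\frac a{K_1},\ \frac t{K_2},\ r_{K_1}(a)\,r_{K_2}(t),\ r_{K_2}(t)\Big).\tag{1}$$

Both constructions support linear function retrieval [11], and [9] combines them with security keys [12] and privacy keys [13]. The authors of [9] observed that the optimal first-layer load is unknown, and their comparisons indicate a tradeoff between $R_1$ and $R_2$. It was not known what this tradeoff is, or whether arrays with uncoded placement suffice to attain it.

### A. Contribution and Paper Organization

We answer both questions for linear schemes and large libraries in the following cases.

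- For one mirror site we determine the whole memory-load region, for every $K_2$. This gives the exact linear tradeoff in the example of [5].
- For any $K_1$ and $K_2$ we determine the whole region of local linear schemes (Definition 2). It is achieved by the hybrid construction of [9] with a second inner array. For every finite $N$, a local linear scheme saves at most one file per user and $K_2$ files per mirror site over memory sharing among these arrays.
- For any $K_1$ and $K_2$, and without locality, we determine the linear region when $M_1/N\ge1-1/K_1$ or $R_1\le1/(K_1K_2)$. We also show that no linear scheme with the memory ratios and second-layer load in (1) has a smaller first-layer load as $N\to\infty$.

The main step is the converse. A linear placement need not split the library into subfiles cached by definite sets of users. We replace the number of users caching a subfile by the degree of a vector-valued polynomial. In the simplest case these degrees are the minimal indices of a polynomial module, a classical notion [14]. We prove a weighted version that can be applied to one layer after the other. The averaging over demands is as in single-layer converses such as [3].

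Section II defines the problem. Section III gives the construction, and Section IV states the converse and the exact regions. Sections V–VII and the Appendix contain the proofs, and Section VIII concludes.

### B. Notations

- We write $[n]=\{1,\ldots,n\}$ and $[0:n]=\{0,\ldots,n\}$. The indicator of a statement is $\mathbb 1\{\cdot\}$.
- The function $\bar r_K$ is extended by zero on $[K,\infty)$. The function $r_K$ is strictly convex and decreasing on $[0,K]$.
- For a linear map $X$ and a subspace $U$, the image of $U$ is $XU$ or $X(U)$.

## II. Problem Definitions

The library $W=(W_1,\ldots,W_N)$ is uniform on $\Omega=\mathbb F_q^{NB}$, where $B$ is the file length. The server holds a random key $P$, independent of the library and the demands. User $(i,k)$ is the $k$-th user of mirror site $i$.

*1) Placement phase:* Mirror site $i$ stores $\mathcal Z_i$, of at most $M_1B$ symbols. User $(i,k)$ stores $\widetilde{\mathcal Z}_{i,k}$, of at most $M_2B$ symbols. Both are functions of $(W,P)$.

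*2) Delivery phase:* User $(i,k)$ chooses $\mathbf d_{i,k}\in\mathbb F_q^N$ and requests $L_{i,k}=\sum_n d^{(n)}_{i,k}W_n$. In single file retrieval these vectors are unit vectors. Let $\mathbf D_i$ collect the demands behind mirror site $i$, and let $\mathbf D$ collect all demands.

The server sends $X$, a function of $(W,P,\mathbf D)$ with at most $R_1B$ symbols. Mirror site $i$ sends $Y_i$, a function of $(X,\mathcal Z_i,\mathbf D)$ with at most $R_2B$ symbols. For all demands, user $(i,k)$ must recover $L_{i,k}$ without error from $(Y_i,\widetilde{\mathcal Z}_{i,k},\mathbf D)$.

In a *secure and private scheme* (SP-scheme), the mirror sites are not given $\mathbf D$, and each user is given only its own demand. For independent demands and every set $\mathcal T$ of users we also require

$$I(\mathbf D,W;X,Y_1,\ldots,Y_{K_1})=0,\qquad I\big(\mathbf D_{\mathcal T^c};W,X,(Y_i,\mathcal Z_i)_{i\in[K_1]},\widetilde{\mathcal Z}_{\mathcal T},\mathbf D_{\mathcal T}\big)=0.\tag{2}$$

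These conditions imply the four security and privacy constraints of [9].

**Definition 1.** A scheme is *linear* if, for each fixed $P$ and $\mathbf D$, all caches and signals are affine functions of $W$.

We identify these functions with their linear parts. Two libraries that look the same to a node give the same output at that node, so

$$\ker\mathcal Z_i\cap\ker X\subseteq\ker Y_i,\qquad \ker\widetilde{\mathcal Z}_{i,k}\cap\ker Y_i\subseteq\ker L_{i,k}.\tag{3}$$

**Definition 2.** A linear scheme is *local* if, for each fixed $P$, $i$ and $\mathbf D_i$, there is a subspace $\mathcal G_i\subseteq\Omega$ of codimension at most $K_2B$ on which $Y_i$ vanishes, whatever the other users demand.

Locality holds whenever $Y_i$ is a combination of packets of $L_{i,1},\ldots,L_{i,K_2}$. This covers the decode-and-forward scheme of [5] and all hybrid HPDAs of [9]. It also holds if $R_2\le K_2$ and $Y_i$ does not depend on the demands behind other mirror sites. For a scheme without keys, this independence is exactly what keeps those demands private from the users of mirror site $i$.

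Fix $K_1$ and $K_2$. Let $\mathcal C^{\rm lin}$ be the set of limits $(m_1,m_2,R_1,R_2)$ of $(M_1/N,M_2/N,R_1,R_2)$ along sequences of linear schemes with $N\to\infty$ and arbitrary file lengths. Define $\mathcal C^{\rm loc}$ in the same way for local linear schemes.

## III. Hierarchical Placement Delivery Array with Two Inner Arrays

### A. Placement Delivery Array

**Definition 3** ([4]). A $(K,F,Z,S)$ PDA is an $F\times K$ array of stars and $S$ distinct integers, with $Z$ stars in each column. If two different cells $(j,k)$ and $(j',k')$ hold the same integer, then cells $(j,k')$ and $(j',k)$ must hold stars. We allow $Z=0$ and $Z=F$.

**Lemma 1** (MN PDA [1], [4]). For each $t\in[0:K]$ there is a PDA with $K$ columns, $F=\binom Kt$, $Z/F=t/K$ and $S/F=r_K(t)$.

Stacking copies of a PDA on disjoint sets of integers preserves $Z/F$ and $S/F$. So any two PDAs can be given the same number of rows.

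### B. The Construction and an Example

**Construction 1.** Take an outer $(K_1,F_1,Z_1,S_1)$ PDA $\mathbf B$. Take two inner PDAs $\mathbf C$ and $\mathbf C'$, with parameters $(K_2,F_2,Z_2,S_2)$ and $(K_2,F_2,Z_2',S_2')$.

- **Step 1.** Erase the integers of $\mathbf B$ and repeat each row $F_2$ times. This gives the columns of the mirror sites.
- **Step 2.** Replace each integer of $\mathbf B$ by a copy of $\mathbf C$, and each star by a copy of $\mathbf C'$. Copies that replace equal integers use the same labels, and all other label sets are disjoint. This gives the columns of the users.
- **Step 3.** Place the two arrays side by side.

The case $\mathbf C'=\mathbf C$ is the hybrid construction of [9]. The second inner array lets users spend more memory on the packets that their own mirror site lacks. For $K_1=1$ this is a centralized form of the memory splitting in [5].

**Example 1.** Let $K_1=2$ and $K_2=3$. Take MN PDAs with parameter 1 for $\mathbf B$ and $\mathbf C'$, and parameter 2 for $\mathbf C$. The result is

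$$\left(\begin{array}{cc|ccc|ccc}
*& &*&2&3&*&*&1\\
*& &2&*&4&*&1&*\\
*& &3&4&*&1&*&*\\
 &*&*&*&1&*&5&6\\
 &*&*&1&*&5&*&7\\
 &*&1&*&*&6&7&*
\end{array}\right).$$

Each file has six packets, and every node caches three of them. The server sends the sum of the six requested packets labelled 1. Each mirror site removes the three terms meant for the other group and broadcasts the rest. It also broadcasts three sums from its own cache. Hence $(R_1,R_2)=(1/6,2/3)$. Memory sharing among the points (1) needs $R_1=1/3$ for the same memories and the same $R_2$.

For $a\in[0:K_1]$ and $s,t\in[0:K_2]$, define

$$\mathbf v(a,s,t)=\left(\frac a{K_1},\ \frac{as+(K_1-a)t}{K_1K_2},\ r_{K_1}(a)\,r_{K_2}(t),\ \frac{a\,r_{K_2}(s)+(K_1-a)\,r_{K_2}(t)}{K_1}\right).\tag{4}$$

Let $\mathcal R_{K_1,K_2}$ be the set of vectors that are coordinatewise at least some convex combination of these points.

**Theorem 1.**

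1) For every $N$ and every $(a,s,t)$, there is a local linear scheme for linear function retrieval, with uncoded placement, such that $(M_1/N,M_2/N,R_1,R_2)=\mathbf v(a,s,t)$.

2) Every linear scheme for linear function retrieval without keys can be turned into a linear SP-scheme, preserving locality. Up to terms that vanish as $B\to\infty$, the loads are unchanged, $M_1$ grows by $R_1+R_2$, and $M_2$ grows by $R_2+1$.

## IV. Main Results and Performance Analysis

### A. The Converse and the Exact Regions

**Theorem 2.** Consider a linear scheme that serves all single file demands, with any $K_1$, $K_2$, $N$, $B$ and $q$.

1) We have $\left(\frac{M_1}N,\frac{M_2+1}N,R_1,R_2\right)\in\mathcal R_{1,K_2}$.

2) If the scheme is local, then $\left(\frac{M_1+K_2}N,\frac{M_2+1}N,R_1,R_2\right)\in\mathcal R_{K_1,K_2}$.

3) We have $R_1\ge\bar r_{K_1K_2}\big(K_1K_2(M_1+M_2+1)/N\big)$.

**Theorem 3.** Let $\mathbf x=(m_1,m_2,R_1,R_2)$ with $m_1,m_2\in[0,1]$. The following hold for single file retrieval and for linear function retrieval, with or without security and privacy.

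1) $\mathbf x\in\mathcal C^{\rm loc}$ if and only if $\mathbf x\in\mathcal R_{K_1,K_2}$.

2) Suppose that $\min\{1-m_1,\ K_2R_1\}\le1/K_1$, which is always true for $K_1=1$. Then $\mathbf x\in\mathcal C^{\rm lin}$ if and only if there are real numbers $s,t\in[0,K_2]$ with

$$\begin{aligned}K_2m_2&\ge m_1s+(1-m_1)t,\\ R_1&\ge(1-m_1)\,\bar r_{K_2}(t),\\ R_2&\ge m_1\,\bar r_{K_2}(s)+(1-m_1)\,\bar r_{K_2}(t).\end{aligned}\tag{5}$$

3) Suppose that $m_2=t/K_2$ and $R_2=r_{K_2}(t)$ for an integer $t$. Then $\mathbf x\in\mathcal C^{\rm lin}$ if and only if $R_1\ge\bar r_{K_1}(K_1m_1)\,r_{K_2}(t)$.

Setting $R_1=0$ in (5) gives the cost of a silent server.

**Corollary 1.** Let $m_1>0$ and $m_1+m_2\ge1$. For every $K_1$, the least $R_2$ with $(m_1,m_2,0,R_2)\in\mathcal C^{\rm lin}$ is

$$m_1\,\bar r_{K_2}\!\left(\frac{K_2(m_1+m_2-1)}{m_1}\right).$$

### B. The Tradeoff Between the Two Layers

Take $m_1=m_2=1/2$ and $K_1\le2$. This includes the example of [5]. By (5), the Pareto boundary of the linear region is the polygonal line through

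$$R_1=\frac{s}{2(K_2-s+1)},\qquad R_2=R_1+\frac{K_2-s}{2(s+1)},\qquad s\in[0:\lfloor K_2/2\rfloor].$$

For $K_2=6$ the corner points are as follows.

| $s$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $R_1$ | $0$ | $1/12$ | $1/5$ | $3/8$ |
| $R_2$ | $3$ | $4/3$ | $13/15$ | $3/4$ |

As $K_2$ grows, the boundary approaches the curve $4R_1(R_2-R_1)=1$ for $0<R_1\le1/2$. At $R_1=0$ the load $R_2=K_2/2$ is necessary. This confirms the tension conjectured in [5] for linear schemes and large libraries.

**Remark 1.** Theorem 2(3) shows that, as $N\to\infty$, the grouping construction of [9] has the optimal first-layer load among all linear schemes. The optimality result of [9] assumes uncoded placement.

**Remark 2.** Locality is a real restriction outside the cases in Theorem 3(2) and 3(3). For example, let $K_1\ge2$, $m_1=0$ and $m_2=t/K_2$ for an integer $0<t<K_2$. Local schemes need $R_1\ge K_1r_{K_2}(t)$. Forwarding an MN signal for all $K_1K_2$ users gives the smaller load $r_{K_1K_2}(K_1t)$, at the price of a larger $R_2$.

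**Remark 3.** For $K_2\ge2$, some finite-library correction in Theorem 2 is necessary for every $N$. Split file $n\in\mathbb Z_N$ into packets $W_{n,k,\sigma}$, with $k\in[K_2]$ and $\sigma\in\mathbb Z_N^{K_2}$. User $k$ caches the packets whose middle index is not $k$. The mirror site caches $\sum_kW_{j+\sigma_k,k,\sigma}$ for all $j$ and $\sigma$. For each $\sigma$, a user $k$ who wants file $d_k$ needs only the sum with $j=d_k-\sigma_k$. This gives $R_1=0$ and

$$R_2=\frac N{K_2}\Big(1-\big(1-\tfrac1N\big)^{K_2}\Big)<1.$$

At the same memory ratios and $R_1=0$, the region $\mathcal R_{1,K_2}$ requires $R_2\ge1$.

## V. Proof of Theorem 1

### A. Placement and Delivery

Split each file into packets indexed by $(j,l)\in[F_1]\times[F_2]$. Let $\mathbf C_{j,i}$ be $\mathbf C'$ if $\mathbf B(j,i)=*$, and $\mathbf C$ otherwise. Mirror site $i$ caches packet $(j,l)$ of every file when $\mathbf B(j,i)=*$. User $(i,k)$ caches it when $\mathbf C_{j,i}(l,k)=*$.

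Let $L_{i,k}^{(j,l)}$ be packet $(j,l)$ of $L_{i,k}$. For each integer $\sigma$ of $\mathbf C_{j,i}$, put

$$Y_{i,j,\sigma}=\sum_{(l,k):\ \mathbf C_{j,i}(l,k)=\sigma}L_{i,k}^{(j,l)}.$$

For each integer $\beta$ of $\mathbf B$ and each integer $\sigma$ of $\mathbf C$, the server sends $\sum_{(j,i):\,\mathbf B(j,i)=\beta}Y_{i,j,\sigma}$.

If $\mathbf B(j,i)=*$, mirror site $i$ computes $Y_{i,j,\sigma}$ from its cache. Otherwise it extracts $Y_{i,j,\sigma}$ from the server's sum, since the PDA property of $\mathbf B$ lets it compute all other terms. It broadcasts every $Y_{i,j,\sigma}$. Its users then decode by the PDA property of $\mathbf C_{j,i}$.

The scheme is linear and local. With $m_1=Z_1/F_1$, its parameters are

$$\frac{M_2}N=\frac{m_1Z_2'+(1-m_1)Z_2}{F_2},\qquad R_1=\frac{S_1S_2}{F_1F_2},\qquad R_2=\frac{m_1S_2'+(1-m_1)S_2}{F_2}.$$

Taking MN PDAs with parameters $a$, $s$ and $t$ for $\mathbf B$, $\mathbf C'$ and $\mathbf C$ gives (4).

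### B. Security and Privacy

We use the keys of [12], [13]. The server draws independent uniform vectors $\mathbf p_{i,k}\in\mathbb F_q^N$, and user $(i,k)$ caches $\sum_np_{i,k}^{(n)}W_n$. The given scheme is run on the demands $\mathbf d_{i,k}+\mathbf p_{i,k}$, which are sent on every link in a header of $K_1K_2N$ symbols. Each user subtracts its cached combination from what it decodes.

Each of the $K_1+1$ links is encrypted with an independent one-time pad, stored by its sender and its receivers. The encrypted signals are jointly uniform given $(W,\mathbf D)$, which proves the first condition in (2).

The view in the second condition is a function of $W$, the pads, the masked demands and $\mathbf D_{\mathcal T}$. These are jointly independent of $\mathbf D_{\mathcal T^c}$, so that condition holds too.

For fixed keys and demands, the pads and headers are constants. Hence linearity and locality are preserved. Repeating the scheme over many blocks makes the header negligible and leaves the stated memory costs. ∎

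## VI. Proof of Theorem 2

Fix a value of $P$. Ranks and kernel inclusions are unchanged by a field extension, so we may assume $q\ge K_1K_2$. Let every user request a single file, chosen uniformly and independently. We write $\mathbb E$ for the average over these demands.

### A. Weighted Spaces and Polynomials

A *weighted space* is a finite-dimensional space $U$ with a basis $(\mathbf e_h)$ and weights $w_h\ge0$. For $y>0$ put

$$U_y=\operatorname{span}\{\mathbf e_h:w_h\ge y\},\qquad \|U\|=\sum_hw_h=\int_0^\infty\dim U_y\,dy.$$

If $X$ is linear, we make $XU$ a weighted space with $(XU)_y=X(U_y)$, by choosing a basis adapted to this chain of subspaces.

Fix distinct points $z_1,\ldots,z_K\in\mathbb F_q$, and let

$$U[z]_y=\Big\{\sum_{m=0}^{K-1}u_mz^m:\ u_m\in U_{(m+1)y}\Big\}.$$

Given subspaces $\mathcal N_1,\ldots,\mathcal N_K$ of $U$, define

$$E_k(y)=\{p(z_k):\ p\in U[z]_y,\ p(z_j)\in\mathcal N_j\text{ for all }j\ne k\},$$

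$$f(y)=\sum_{k=1}^K\dim\big(E_k(y)\cap\mathcal N_k\big),\qquad g(y)=\sum_{k=1}^K\dim\frac{E_k(y)+\mathcal N_k}{\mathcal N_k}.$$

Note that $E_k(y)$ does not depend on $\mathcal N_k$. For $n\in[K]$, consider the $U$-valued polynomials $p$ of degree less than $n$ with $p(z_k)\in\mathcal N_k$ for all $k$. Let $\Lambda_n$ be the space of their coefficients of $z^{n-1}$.

To see what $f$ and $g$ measure, let $U$ be a line of weight 1, and let exactly $t\ge1$ of the $\mathcal N_k$ be zero. Counting roots gives $\int f=r_K(t)$, the MN load of a symbol cached by $t$ users. It also gives $\int g=1$, the cost of one transmitted symbol that serves $t$ users. The next lemma extends both facts to arbitrary subspaces.

**Lemma 2.** There are integers $t_h\in[0:K]$, one for each basis vector, with $\sum_ht_h=\sum_k\operatorname{codim}\mathcal N_k$ and

$$\int_0^\infty f(y)\,dy\ge\sum_hw_h\,r_K(t_h),\qquad\int_0^\infty g(y)\,dy\le\|U\|.\tag{6}$$

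If all weights equal 1, then also $\dim\Lambda_n=|\{h:t_h<n\}|$, and for every $y>0$,

$$f(y)\ge\sum_{h:\ (t_h+1)y\le1}(K-t_h),\qquad g(y)\le\sum_{h:\ t_hy\le1}t_h.\tag{7}$$

The proof is in the Appendix.

### B. One Broadcast Link

For a linear map $X$ on $U$, let $g^X$ be the function $g$ formed from the weighted space $XU$ and the subspaces $X\mathcal N_k$.

**Lemma 3.** Let $L_1,\ldots,L_K$ be linear maps on $U$. Let $\mathcal K_k\supseteq\mathcal N_k$ be subspaces with $\mathcal K_k\cap\ker X\subseteq\ker L_k$. Then

$$g^X(y)\ge\sum_{k=1}^K\Big[\dim L_k\big(E_k(y)\cap\mathcal K_k\big)-\dim L_k(\mathcal N_k)\Big].$$

*Proof.* Applying $X$ to coefficients maps $U[z]_y$ into $(XU)[z]_y$ and commutes with evaluation. So the $k$-th term of $g^X(y)$ is at least the dimension of $X(E_k(y)\cap\mathcal K_k)$ modulo $X\mathcal N_k$. On $\mathcal K_k$, the map $L_k$ factors through $X$. That dimension is therefore at least the dimension of $L_k(E_k(y)\cap\mathcal K_k)$ modulo $L_k(\mathcal N_k)$. ∎

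**Lemma 4.** Suppose $K$ receivers have linear caches with kernels $\mathcal K_k\subseteq\Omega$ of codimension at most $MB$. For every $(d_1,\ldots,d_K)\in[N]^K$, let $Y$ be a linear signal with $\mathcal K_k\cap\ker Y\subseteq\ker W_{d_k}$ for all $k$. Give $\Omega$ a basis and weights that do not depend on these demands, and put $\mathcal N_k=\mathcal K_k\cap\ker W_{d_k}$. Then

$$N\,\mathbb E\,g^Y(y)\ge\mathbb E\,f(y)\qquad\text{for all }y>0.\tag{8}$$

Moreover, for every $\lambda\ge0$,

$$N\,\mathbb E\|Y\Omega\|+\lambda K(M+1)B\ \ge\ \sum_h\min_{t\in[0:K]}\{w_hr_K(t)+\lambda t\}.\tag{9}$$

*Proof.* Apply Lemma 3 with $L_k=W_{d_k}$, which vanishes on $\mathcal N_k$. The space $V=E_k(y)\cap\mathcal K_k$ does not depend on $d_k$. The $N$ files determine the library, so

$$\sum_{n=1}^N\dim W_n(V)\ge\dim V\ge\dim\big(E_k(y)\cap\mathcal N_k\big).$$

Averaging over $d_k$, and then over the other demands, gives (8).

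Integrating (8) and using both parts of (6) gives

$$N\,\mathbb E\|Y\Omega\|\ge\mathbb E\sum_hw_hr_K(t_h).\tag{10}$$

Finally, $\sum_ht_h=\sum_k\operatorname{codim}\mathcal N_k\le K(M+1)B$, which gives (9). ∎

### C. Statements 1) and 3)

Let $\boldsymbol\omega=(\lambda_1,\lambda_2,\theta_1,\theta_2)$ be nonnegative. By separation, a point $\mathbf x$ lies in $\mathcal R_{K_1,K_2}$ if and only if $\langle\boldsymbol\omega,\mathbf x\rangle\ge\min_{a,s,t}\langle\boldsymbol\omega,\mathbf v(a,s,t)\rangle$ for all such $\boldsymbol\omega$.

For statement 1), fix the demands behind all mirror sites except the first. Give weight $\theta_1+\theta_2$ to a basis of $\ker\mathcal Z_1$. Extend it to a basis of $\Omega$ by $\rho\le M_1B$ vectors of weight $\theta_2$. By (3), $\dim Y_1(\ker\mathcal Z_1)\le\operatorname{rank}X$. Hence $\|Y_1\Omega\|\le(\theta_1R_1+\theta_2R_2)B$.

Apply (9) with $K=K_2$ and $\lambda=\lambda_2/K_2$, and add the inequality $\lambda_1M_1B\ge\lambda_1\rho$. With $\mathbf v$ taken for $K_1=1$, this gives

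$$NB\Big\langle\boldsymbol\omega,\Big(\tfrac{M_1}N,\tfrac{M_2+1}N,R_1,R_2\Big)\Big\rangle\ge\rho\min_s\langle\boldsymbol\omega,\mathbf v(1,s,0)\rangle+(NB-\rho)\min_t\langle\boldsymbol\omega,\mathbf v(0,0,t)\rangle.$$

Statement 1) follows.

For statement 3), use unit weights, the signal $X$, and the $K_1K_2$ kernels $\ker\mathcal Z_i\cap\ker\widetilde{\mathcal Z}_{i,k}$. By (3), Lemma 4 applies with $M=M_1+M_2$. The claim follows from (10), since $\bar r_{K_1K_2}$ is convex and nonincreasing.

### D. Statement 2)

We prove a stronger form, which will be used again in Section VII. Statement 2) is the case $\kappa=K_2$, $\eta=0$.

**Lemma 5.** Consider any linear scheme. For each $i$, let $\mathcal G_i\subseteq\Omega$ be a subspace that depends only on $\mathbf D_i$. Suppose that $\mathbb E\operatorname{codim}\mathcal G_i\le\kappa B$ for each $i$, and that $\mathbb E\sum_i\dim Y_i(\mathcal G_i)\le\eta B$. Then

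$$\Big(\frac{M_1+\kappa}N,\ \frac{M_2+1}N,\ R_1+\eta,\ R_2\Big)\in\mathcal R_{K_1,K_2}.$$

*Proof.* **Step 1: the first layer.** Give $\Omega$ unit weights, and regard the $K_1$ mirror sites as the receivers. Put

$$\mathcal K_i=\ker\mathcal Z_i,\qquad\mathcal N_i=\mathcal K_i\cap\mathcal G_i,\qquad V_i(y)=E_i(y)\cap\mathcal K_i.$$

The chain $V_i(\cdot)$ does not depend on $\mathbf D_i$, and $V_i(y)=0$ for $y>1$. By (3), Lemma 3 applies with $L_i=Y_i$. Integrating over $0<y\le1$ and using (6) gives

$$(R_1+\eta)B\ge\mathbb E\sum_i\int_0^1\dim Y_i(V_i(y))\,dy.\tag{11}$$

Let $a_1,\ldots,a_{NB}\in[0:K_1]$ be the integers that Lemma 2 assigns to $\mathcal N_1,\ldots,\mathcal N_{K_1}$. Since $\mathcal K_i\supseteq\mathcal N_i$, that lemma gives

$$\sum_i\dim V_i(y)\ge\sum_{h:\ (a_h+1)y\le1}(K_1-a_h),\qquad\mathbb E\sum_ha_h\le K_1(M_1+\kappa)B.\tag{12}$$

**Step 2: the second layer.** Fix $i$ and all demands other than $\mathbf D_i$. Choose a basis $(\mathbf e_{i,h})$ of $\Omega$ and numbers $x_{i,h}\in[0,1]$ with $V_i(y)=\operatorname{span}\{\mathbf e_{i,h}:x_{i,h}\ge y\}$. Give $\mathbf e_{i,h}$ the new weight $\theta_2/K_1+\theta_1x_{i,h}$. With these weights,

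$$\|Y_i\Omega\|=\frac{\theta_2}{K_1}\operatorname{rank}Y_i+\theta_1\int_0^1\dim Y_i(V_i(y))\,dy.$$

The basis and weights do not depend on $\mathbf D_i$. So (9) applies to the $K_2$ users of mirror site $i$, with $\lambda=\lambda_2/(K_1K_2)$. Define the continuous, piecewise linear, nondecreasing function

$$\psi(x)=\min_{t\in[0:K_2]}\Big\{\Big(\frac{\theta_2}{K_1}+\theta_1x\Big)r_{K_2}(t)+\frac{\lambda_2t}{K_1K_2}\Big\}.$$

Average (9) over the remaining demands, sum over $i$, and use (11). This yields

$$NB\big(\theta_1(R_1+\eta)+\theta_2R_2\big)+\lambda_2(M_2+1)B\ge\mathbb E\sum_{i,h}\psi(x_{i,h}).\tag{13}$$

**Step 3: combining the layers.** Since $\psi'\ge0$, the first inequality in (12) gives

$$\begin{aligned}\sum_{i,h}\psi(x_{i,h})&=K_1NB\,\psi(0)+\int_0^1\psi'(y)\sum_i\dim V_i(y)\,dy\\&\ge\sum_h\Big[a_h\psi(0)+(K_1-a_h)\,\psi\Big(\frac1{a_h+1}\Big)\Big].\end{aligned}$$

By (4), every $a\in[0:K_1]$ satisfies

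$$\frac{\lambda_1a}{K_1}+a\,\psi(0)+(K_1-a)\,\psi\Big(\frac1{a+1}\Big)=\min_{s,t}\langle\boldsymbol\omega,\mathbf v(a,s,t)\rangle.$$

The second inequality in (12) gives $\lambda_1(M_1+\kappa)B\ge\mathbb E\sum_h\lambda_1a_h/K_1$. Add this to (13) and divide by $NB$. The left side is the inner product of $\boldsymbol\omega$ with the point in the lemma. The right side is at least $\min_{a,s,t}\langle\boldsymbol\omega,\mathbf v(a,s,t)\rangle$. ∎

## VII. Proof of Theorem 3

The converses use only single file demands, and the schemes below serve all linear demands. By Theorem 1(2), security and privacy cost a number of files that does not grow with $N$. It therefore suffices to give schemes without keys. Irrational memory-sharing fractions are reached as limits.

### A. Statement 1)

Memory sharing among the schemes of Theorem 1 preserves locality, and so achieves $\mathcal R_{K_1,K_2}$. This region is closed, so Theorem 2(2) gives the converse as $N\to\infty$.

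### B. Statement 2)

For $K_1=1$, the points (4) are

$$\big(1,\ s/K_2,\ 0,\ r_{K_2}(s)\big)\qquad\text{and}\qquad\big(0,\ t/K_2,\ r_{K_2}(t),\ r_{K_2}(t)\big).$$

Moving mass from a point of the second kind to the point of the first kind with $s=t$ increases only the first coordinate. We may therefore give the first kind total mass exactly $m_1$. By convexity, (5) describes $\mathcal R_{1,K_2}$, and Theorem 2(1) proves its necessity.

Conversely, take the scheme for one mirror site that realizes (5). Call a symbol position *served* if it is cached neither by the mirror site nor by all its users. The server's signal involves only served positions, and the mirror site forwards it unchanged.

Let $\delta$ be the fraction of served positions. Clearly $\delta\le1-m_1$. Also $\delta\le K_2R_1$, because $r_{K_2}(t)\ge1/K_2$ for integers $t<K_2$. Hence $\delta\le1/K_1$.

Let each of the $K_1$ groups run this scheme, with positions permuted so that the served positions of different groups are disjoint. The server sends the sum of the $K_1$ signals. For group $i$, the unwanted terms involve only positions cached by mirror site $i$ or by all its users. The mirror site subtracts the first contribution, and the users subtract the second. The memories and loads are those of the original scheme.

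### C. Statement 3)

Sufficiency follows by memory sharing among the points $\mathbf v(a,t,t)$. Necessity is trivial for $t=K_2$, so let $t<K_2$. Take linear schemes whose parameters converge to $\mathbf x$ as $N\to\infty$. We show that they are almost local.

Fix a mirror site $i$, and apply Lemma 4 to its users with unit weights. The resulting integers $t_h$ and the space $\mathcal G_i:=\Lambda_{t+1}$ depend only on $\mathbf D_i$. Let $\mu$ be the distribution of $t_h$, for random demands and uniform $h$. Its mean is at most $K_2(M_2+1)/N$. By (10), the mean of $r_{K_2}$ under $\mu$ is at most $R_2$.

Since $r_{K_2}$ is strictly convex and decreasing, these two bounds force $\mu(\{t\})\to1$. Lemma 2 then gives

$$\mathbb E\operatorname{codim}\mathcal G_i=o(NB).$$

Let $s_h$ be the integers that Lemma 2 assigns to $Y_i\Omega$ and its subspaces $Y_i\mathcal N_k$. The map $Y_i$ sends $\mathcal G_i$ into the corresponding space $\Lambda_{t+1}$ of $Y_i\Omega$. Thus $\dim Y_i(\mathcal G_i)\le|\{h:s_h\le t\}|$. By (7),

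$$\int_0^{1/(t+1)}g^{Y_i}(y)\,dy\le\sum_h\min\Big\{1,\frac{s_h}{t+1}\Big\}\le R_2B-\frac{\dim Y_i(\mathcal G_i)}{t+1}.$$

By (8) and (7), the expectation of the left side is at least $B\mu(\{t\})\,r_{K_2}(t)$. Hence $\mathbb E\dim Y_i(\mathcal G_i)=o(B)$.

Lemma 5 now applies with $\kappa=o(N)$ and $\eta=o(1)$, so $\mathbf x\in\mathcal R_{K_1,K_2}$. Take a convex combination of points $\mathbf v(a,s',t')$ below $\mathbf x$. Strict convexity, applied to the second and fourth coordinates, forces $t'=t$ whenever $a<K_1$. The first and third coordinates then give $R_1\ge\bar r_{K_1}(K_1m_1)\,r_{K_2}(t)$. ∎

## VIII. Conclusion

For linear schemes and large libraries, we found the exact memory-load region of the hierarchical caching system with one mirror site, and with any number of local mirror sites. In both cases memory sharing among HPDAs is optimal. Linear demands, security and privacy leave these regions unchanged. We also obtained exact results without locality for large mirror caches, for small first-layer loads, and at the MN corner points of the second layer. The remaining part of the linear region for $K_1\ge2$ is open, as is the question of whether nonlinear schemes can do better.

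## Appendix: Proof of Lemma 2

We work with $U$-valued polynomials of degree less than $K$, and reduce products modulo $\prod_k(z-z_k)$. Reduction preserves the values at the $z_k$ and does not raise the degree of any coordinate.

Let $\mathcal P$ be the space of polynomials with $p(z_k)\in\mathcal N_k$ for all $k$. It is closed under multiplication by $z$. By interpolation, $\dim\mathcal P=\sum_k\dim\mathcal N_k$.

Order the monomials $z^m\mathbf e_h$ by decreasing $w_h/(m+1)$. Break ties by increasing $m$, and then by increasing $h$. The *leading monomial* of a nonzero polynomial is its last monomial in this order. Let $\mathcal L_h$ be the set of $m$ such that $z^m\mathbf e_h$ leads some member of $\mathcal P$, and put

$$\mathcal S_h=[0:K-1]\setminus\mathcal L_h,\qquad t_h=|\mathcal S_h|.$$

There are $\dim\mathcal P$ leading monomials, so $\sum_ht_h=\sum_k\operatorname{codim}\mathcal N_k$.

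Fix $y>0$, and put $n_h=\min\{K,\lfloor w_h/y\rfloor\}$. The space $\mathcal B=U[z]_y$ is spanned by the monomials $z^m\mathbf e_h$ with $m<n_h$. They form an initial segment of the order, so

$$\dim(\mathcal P\cap\mathcal B)=\sum_h|\{m\in\mathcal L_h:m<n_h\}|.\tag{14}$$

**Step 1: a lower bound on $f$.** For each $h$ with $n_h-1\in\mathcal L_h$, choose $p_h\in\mathcal P$ with leading monomial $z^{n_h-1}\mathbf e_h$. Then $p_h\in\mathcal B$. We claim that the polynomials $z^jp_h$, for these $h$ and $1\le j\le K-n_h$, are linearly independent modulo $\mathcal B$.

Only coordinates $l$ with $n_l\ge1$ occur in them. Give the monomials $z^m\mathbf e_l$ of these coordinates a second order: first by $m-n_l$, and then by the original position of $z^{n_l-1}\mathbf e_l$. In the second order, the last monomial of $z^jp_h$ is $z^{n_h-1+j}\mathbf e_h$. It survives reduction because its degree is less than $K$. These monomials are distinct and lie outside $\mathcal B$, which proves the claim.

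These polynomials and all members of $\mathcal P\cap\mathcal B$ take values in $E_k(y)\cap\mathcal N_k$ at $z_k$. Evaluation at all $K$ points is injective. Together with (14), this gives

$$f(y)\ge\sum_h\sum_{m\in\mathcal L_h}\Big[\mathbb 1\{m<n_h\}+(K-m-1)\,\mathbb 1\{n_h=m+1\}\Big].\tag{15}$$

**Step 2: an upper bound on $g$.** Let $\mathcal P^+$ be the space of polynomials with $p(z_k)\in\mathcal N_k+E_k(y)$ for all $k$. It is closed under multiplication by $z$, and $\dim\mathcal P^+-\dim\mathcal P=g(y)$.

Take $p\in\mathcal P^+$. For each $k$, the definition of $E_k(y)$ gives a polynomial in $\mathcal B$ that agrees with $p$ at $z_k$ modulo $\mathcal N_k$, and whose value at every other $z_j$ lies in $\mathcal N_j$. These $K$ polynomials belong to $\mathcal P^+$, and subtracting them from $p$ leaves a member of $\mathcal P$. Hence $\mathcal P^+=\mathcal P+(\mathcal P^+\cap\mathcal B)$, and

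$$g(y)=\dim(\mathcal P^+\cap\mathcal B)-\dim(\mathcal P\cap\mathcal B).\tag{16}$$

Let $H=\{h:n_h\in\mathcal S_h\}$. For $h\in H$, the monomial $z^{n_h}\mathbf e_h$ leads no member of $\mathcal P$. So there is a linear functional $\varphi_h$ that equals 1 on this monomial and vanishes on $\mathcal P$ and on all earlier monomials. In particular it vanishes on $\mathcal P+\mathcal B$, which contains $\mathcal P^+$. The functionals

$$\varphi_{h,j}(p)=\varphi_h(z^jp),\qquad h\in H,\quad 1\le j\le n_h,$$

therefore vanish on $\mathcal P^+$.

Evaluate them on the monomials $z^{n_l-j'}\mathbf e_l\in\mathcal B$, where $l\in H$ and $1\le j'\le n_l$. The value is 0 if $j<j'$. It is also 0 if $j=j'$ and $z^{n_l}\mathbf e_l$ precedes $z^{n_h}\mathbf e_h$. It is 1 if $(l,j')=(h,j)$.

This matrix is triangular, so the functionals are independent on $\mathcal B$. Thus $\dim(\mathcal P^+\cap\mathcal B)\le\dim\mathcal B-\sum_{h\in H}n_h$. By (14) and (16),

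$$g(y)\le\sum_h\sum_{m\in\mathcal S_h}\Big[\mathbb 1\{m<n_h\}-m\,\mathbb 1\{n_h=m\}\Big].\tag{17}$$

**Step 3: integration.** The set of $y$ with $m<n_h$ has length $w_h/(m+1)$. For $1\le n<K$, the set with $n_h=n$ has length $w_h/(n(n+1))$. So the bracket in (15) integrates to

$$w_h\,\frac{K+1}{(m+1)(m+2)}=w_h\big(r_K(m)-r_K(m+1)\big).$$

This quantity is nonincreasing in $m$. Its sum over the $K-t_h$ elements of $\mathcal L_h$ is therefore at least its sum over $m=t_h,\ldots,K-1$, which equals $w_hr_K(t_h)$.

The bracket in (17) integrates to $w_h$ for $m=0$, and to zero for $m\ge1$. This proves (6).

**Step 4: unit weights.** If all weights equal 1, the order is by degree and then by $h$. Multiplying by $z$ shows that $m\in\mathcal L_h$ implies $m+1\in\mathcal L_h$ whenever $m\le K-2$. Hence $\mathcal L_h=\{t_h,\ldots,K-1\}$.

Substituting this into (15) and (17) gives (7). Finally, $\dim\Lambda_n$ is the number of leading monomials of degree $n-1$, which is $|\{h:t_h<n\}|$. ∎
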